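# Sharp Testable Implications of Equilibrium Uniqueness in Discrete Games with Arbitrarily Correlated Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which choice data reveal that a static discrete game has multiple equilibria when the unobservables and the players' information are exogenous but otherwise unrestricted. For games with a weighted potential, and for binary games with strategic complementarities, the choice probabilities consistent with a unique equilibrium form an explicit polytope, up to its boundary. If unobserved heterogeneity can also shift the interaction terms of the potential, and the weights are constant, this polytope is described exactly by cyclical monotonicity. The resulting test needs only one cross-section, and no valid test has power against an alternative that it misses.

## 1 Introduction

Markets that look alike often end up with different outcomes. They may have coordinated on different equilibria, or they may differ in ways that the researcher does not observe. The distinction matters for policy, because only in the first case can outcomes change while fundamentals stay the same.

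Existing tests separate the two explanations by restricting the unobservables. De Paula and Tang (2012) assume that types are independent across players. Aguirregabiria and Mira (2019) allow for finitely supported heterogeneity under rank conditions. De Paula and Tang (2020) allow for correlation within a game, but their static test needs "adjacent" games in which equilibrium selection is correlated and types are independent. They close by asking how that independence might be relaxed. Behind these papers lies a more basic question: which evidence of multiplicity cannot be explained by any pattern of correlated unobservables?

In the first part of this paper we answer the question for games with a weighted potential and any finite numbers of players, actions and covariate values. This class contains the standard entry and peer-effect models. Our main result, Proposition 2, shows that the testable content of uniqueness is the feasibility of a finite linear program. Equilibrium play rules out gains from unilateral deviations. Uniqueness also rules out *joint* deviations that raise the expected potential.

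Necessity rests on a simple observation, and the main work lies in the converse. We must change the distribution of types slightly so that every equilibrium but one disappears. A single change must work at all covariate values, and it cannot rely on complementarities, which fail in entry games with three firms.

In the second part we solve the program in closed form when interaction effects are heterogeneous (Proposition 3). We show that systematically biased selection rules are always detected (Proposition 4). We also show that correlation between adjacent games carries no information once their types may be dependent (Proposition 5). Finally, we characterize uniqueness in binary games that have complementarities but no potential (Proposition 6).

Sections 2 and 3 contain the two parts, each with its own discussion of earlier work. Section 4 concludes.

**Notation.** Calligraphic letters denote sets, $\#$ denotes cardinality, and $\operatorname{ri}$ denotes relative interior. For a function $\theta$ and a distribution $P$ on a finite set, $\theta\cdot P=\sum_d\theta(d)P(d)$.

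## 2 Test of Multiple Equilibria in Games with a Potential

### 2.1 The model

Each of $N\ge2$ players chooses $D_i$ from a finite set $\mathcal D_i$ that contains actions labelled $0$ and $1$. Let $\mathcal D=\prod_i\mathcal D_i$. The players and the researcher observe a state $x\in\mathcal X$, with $n=\#\mathcal X<\infty$. Player $i$'s payoff from the profile $d$ is
$$v_i(d,x)+\epsilon_i(d_i)+w_i(x)\,\xi(d),$$
where $\epsilon_i$ and $\xi$ are unobserved random functions. In the *additive model*, $\xi\equiv0$. With binary actions this is the payoff specification of de Paula and Tang (2020, Section 2). In the *general model*, $\xi$ is unrestricted, so interaction effects also vary across games. This section covers both models at once.

**Assumption 1.** *The weights $w_i(x)$ are positive, and there are functions $\theta_x$ on $\mathcal D$ such that $v_i(d,x)-w_i(x)\theta_x(d)$ does not depend on $d_i$.*

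Thus $\theta_x$ is a weighted potential (Monderer and Shapley, 1996). The assumption holds in every two-player binary game whose interaction effects have the same sign. It holds in entry games where competition acts through a common function of the number of entrants, and in multinomial games with symmetric pairwise interactions. It also holds in all the static designs of de Paula and Tang (2020, Section 2.5).

Player $i$ observes $x$ and a signal $T_i$ in a standard Borel space. A *type structure* is a joint distribution of $(\epsilon,\xi,T_1,\dots,T_N)$, which is the players' common prior. For a profile $\sigma$ of possibly mixed strategies, let
$$\Phi_x(\sigma)=E_\sigma\Big[\theta_x(D)+\xi(D)+\sum_i\epsilon_i(D_i)/w_i(x)\Big].$$
By Assumption 1, $\sigma$ is a Bayesian Nash equilibrium at $x$ if and only if no single player can raise $\Phi_x$.

**Assumption 2.** *(i) The shocks are integrable, and the type structure does not depend on $x$. (ii) Each $\Phi_x$ attains its maximum.*

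Part (i) is exogeneity, and may be imposed conditional on other controls. Part (ii) is a regularity condition. It holds if the signals are discrete or have a joint density (Milgrom and Weber, 1985), possibly after conditioning on a variable that all players observe. Complete information, correlated private values, continuous market heterogeneity and noisy information about rivals are all allowed.

The data identify the array $P=(P_x)_{x\in\mathcal X}$ of conditional distributions of $D$. Let $\mathcal U$ be the set of arrays generated by type structures under which the game has exactly one equilibrium in every state. Mixed equilibria are counted, and strategies that agree almost surely are identified. The null hypothesis is $P\in\mathcal U$. We hold $v$ fixed for now and return to unknown payoffs in Section 2.5.

One might prefer the weaker null that the game has several equilibria but only one is played. That null cannot be tested against random selection here. If the selection device is added to every player's signal, a mixture of equilibria becomes a single equilibrium of another type structure.

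### 2.2 Overview of the method in a two-player game

Suppose that player $i$ gains $\beta_iz_i+\delta_iD_j+\epsilon_i$ from choosing $1$ rather than $0$, with $\delta_1\delta_2>0$. Assumption 1 holds with $w_i=|\delta_i|$. A maximizer of $\Phi_z$ is an equilibrium, so a unique equilibrium must maximize $\Phi_z$.

Let $p_i(z)=\Pr(D_i=1\mid z)$. Since $\Phi_z$ is affine in $z$, the vector $(\beta_ip_i/|\delta_i|)_{i=1,2}$ is a subgradient of the convex function $z\mapsto\max\Phi_z$. If $z$ varies continuously and $p$ is smooth, uniqueness therefore implies
$$\frac{\beta_1}{|\delta_1|}\frac{\partial p_1}{\partial z_2}=\frac{\beta_2}{|\delta_2|}\frac{\partial p_2}{\partial z_1},\tag{1}$$
whatever the players know and however their types are correlated.

For the converse, we start from a type structure in which the observed behavior maximizes the potential but other equilibria exist. We give each player a payoff-irrelevant rank, close to the ranks of her rivals, and induce the rare players with low ranks to behave as observed. In any equilibrium, no player gains by imitating the rank just below her own. These inequalities add up, and they force all ranks to maximize the potential.

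The low ranks cannot simply be given dominant actions. Their behavior must vary with $x$, while their shocks cannot. We deal with this problem first.

### 2.3 Response types

A type structure is *finite* if there are finitely many signals, or types, each with positive probability. Replacing shocks by conditional means, we describe it by a prior $\mu(t)$ and functions $a_i(t_i,d_i)$ and $\xi(t,d)$. Then $\Phi_x$ is the expectation of
$$\Psi_x(t,d)=\theta_x(d)+\xi(t,d)+\sum_ia_i(t_i,d_i)/w_i(x).$$
A finite structure is *regular* if each $\Phi_x$ has a unique maximizer $s^x$ among pure profiles. We then write $W_x=\Phi_x(s^x)$, and choose $\Delta>0$ such that every other pure profile has potential at most $W_x-\Delta$.

A *response type* is a map $\tau_i:\mathcal X\to\mathcal D_i$. When signals are response types, the *obedient* profile $o^x$ is defined by $o_i^x(\tau_i)=\tau_i(x)$.

**Lemma 1.** *Suppose the equilibrium is unique in every state. Then it is a pure profile $s^x$. The finite structure in which player $i$ observes only $\tau_i=(s_i^x(T_i))_{x\in\mathcal X}$ is regular, with maximizers $o^x$.*

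*Proof.* Every maximizer of $\Phi_x$ is an equilibrium, so the equilibrium is the only maximizer. Replacing strategies one at a time by pure best replies preserves maximality, so it is pure. Any profile that depends only on response types is available in the original structure and has the same potential there. Hence $o^x$ is strictly better than every other such profile. $\square$

Not every response type can occur. We define those that can by recursion.

**Definition 1.** *Constant response types have level $0$. A response type $\tau_i$ has level at most $\ell+1$ if it has level at most $\ell$ or has a witness. A witness consists of a belief $\beta$ over profiles $\tau_{-i}$ of response types of level at most $\ell$, a function $a$ on $\mathcal D_i$, and functions $\xi^{\tau_{-i}}$ on $\mathcal D$ (zero in the additive model), such that for every $x$ the action $\tau_i(x)$ is the unique maximizer over $b\in\mathcal D_i$ of*
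$$\sum_{\tau_{-i}}\beta(\tau_{-i})\Big[v_i\big(b,\tau_{-i}(x),x\big)+w_i(x)\,\xi^{\tau_{-i}}\big(b,\tau_{-i}(x)\big)\Big]+a(b).\tag{2}$$
*Response types of finite level are called attainable. They form the set $\mathcal R_i$, and $\mathcal R=\prod_i\mathcal R_i$.*

The recursion stops after finitely many steps. In the additive model each step consists of linear feasibility problems in $(\beta,a)$.

We will use the following *closure property*. Against any belief over attainable response types, and for any shocks, some attainable response type is a best reply in all states at once. To see this, add a small multiple of a one-to-one function on $\mathcal D_i$ to $a$. In each state this leaves a unique maximizer of (2), which is one of the original maximizers.

**Lemma 2.** *Take a finite structure, a set of its types whose probabilities sum to $\rho$, and an attainable target for each of these types. One can change their shocks $a_i$, and add new types and type profiles of total weight at most $C\rho$, so that after the prior is normalized:*

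*(i) In every state and every equilibrium, each chosen type follows its target and each new type follows a prescribed attainable response type, as a strict best reply.*

*(ii) All other types keep their beliefs and payoffs.*

*The constant $C$ depends only on $v$, $w$ and a bound on $|\xi|$.*

*Proof.* For each nonconstant attainable response type, select a witness that uses only lower levels. For each constant one, select a shock $a$ that makes its action strictly dominant in every state, given all the functions $\xi$ in the structure and in the witnesses.

Let $\Lambda$ be large. To *fix* a type of weight $\rho'$ to $\tau_i$, give it the shock $a$ selected for $\tau_i$. If $\tau_i$ is not constant, also do the following for each $\tau_{-i}$ in the support of its witness belief. Create one new type for each rival. Add the profile consisting of the given type and these new types, with weight $\Lambda\rho'\beta(\tau_{-i})$ and shock $\xi^{\tau_{-i}}$. Then fix the new type of each rival $j$ to $\tau_j$.

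Levels fall at each step, so the recursion ends. If $\bar\ell$ is the highest level, the added weight is at most $\rho'\sum_{\ell=1}^{\bar\ell}(N\Lambda)^\ell$. No added profile contains an original type that was not chosen, which gives (ii).

A type fixed to a nonconstant target assigns probability $\Lambda/(1+\Lambda)$ to its witness profiles. If the rivals in those profiles follow their targets, its expected payoffs differ from (2) by $O(1/\Lambda)$, uniformly in everything else. For large $\Lambda$, claim (i) follows by induction on the level. $\square$

### 2.4 From potential maximization to uniqueness

For an integer $k\ge 2$, let $h=k^3$ and $L=k^4$. To *add ranks* to a finite structure, draw $M\in\{0,\dots,L-1\}$ with
$$\Pr(M=m)=\frac{L-m}{Z},\qquad Z=\frac{L(L+1)}2,$$
and draw $\eta_1,\dots,\eta_N$ uniformly from $\{1,\dots,h\}$. These draws are independent of each other and of $t$. Player $i$ observes $t_i$ and her rank $r_i=M+\eta_i$. Payoffs do not change.

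A rank is *low* if it is at most $h$. Each value of $M$, and each value of $r_i$, has probability at most $2/L$. A low rank requires $M<h$, which has probability at most $2h/L$.

For a strategy $\sigma_i$, define its shift by $\sigma_i^-(t_i,r)=\sigma_i(t_i,\max\{r-1,1\})$. Let $B$ bound all the $|\Psi_x|$.

**Lemma 3.** *Fix $x$. Let $\sigma$ be a profile in which each $\sigma_i(t_i,\cdot)$ is constant on low ranks, and let $\psi(m)=E_\sigma[\Psi_x\mid M=m]$. Suppose $\Phi_x(\sigma_i^-,\sigma_{-i})-\Phi_x(\sigma)\le\gamma$ for all $i$, where $\gamma\ge0$. Then*
$$\sum_{m=0}^{L-1}\big[\psi(0)-\psi(m)\big]\le L^2\Big(N\gamma+\frac{2N^2B}{h^2}\Big).$$

*Proof.* Set $\psi(-1)=\psi(0)$. If all players shift, the expected potential given $M=m$ is $\psi(m-1)$. Summation by parts gives
$$\Phi_x(\sigma^-)-\Phi_x(\sigma)=\sum_{m=0}^{L-1}\frac{L-m}{Z}\big[\psi(m-1)-\psi(m)\big]=\frac1Z\sum_{m=0}^{L-1}\big[\psi(0)-\psi(m)\big].\tag{3}$$

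Given $t$ and $M=m$, the actions are independent, and $D_i$ has distribution $h^{-1}\sum_{r=m+1}^{m+h}\sigma_i(t_i,r)$. A shift changes this distribution by at most $2/h$ in $\ell^1$ norm. The expected potential is multilinear in these distributions. Hence a shift by player $j$ changes the gain from a shift by player $i\neq j$ by at most $4B/h^2$, whichever other players have shifted.

Now shift the players one at a time. The total gain is at most $N\gamma+\binom N2\,4B/h^2$. Combine this with (3) and $Z\le L^2$. $\square$

We use Lemma 3 twice. The first use shows that potential-maximizing behavior can always be induced by Lemma 2.

**Lemma 4.** *In a regular structure, $(s_i^x(t_i))_{x\in\mathcal X}$ is attainable for every type $t_i$.*

*Proof.* Add $n$ independent sets of ranks $(M^y,r^y)$, one for each $y\in\mathcal X$, and order $\mathcal X$. Call a type *bound* if one of its ranks is low, and *free* otherwise. Assign to a bound type the constant response type $s_i^y(t_i)$, where $y$ is the first index at which its rank is low.

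Assign attainable response types to the free types so as to maximize $\sum_x\Phi_x(\sigma^x)$, where $\sigma^x$ is the profile that the assignment induces in state $x$. By the closure property, each free type can maximize all terms of this sum at once. Therefore each free type plays a best reply in every state.

Fix $x$ and apply Lemma 3 to $\sigma^x$ and the ranks $r^x$, treating the other ranks as part of the underlying type. Free types do not gain from a shift. A bound type changes its action only if $r_i^x=h+1$ and another of its ranks is low. This event has probability at most $(2/L)(2nh/L)$, so we may take $\gamma=8Bnh/L^2$.

Given $M^x=0$, the players use $s^x$ unless $M^y<h$ for some $y\ne x$. Thus $W_x-\psi(0)\le4Bnh/L$, and Lemma 3 gives
$$\sum_{m=0}^{L-1}\big[W_x-\psi(m)\big]=O\big(h+L^2/h^2\big)=O(k^3).$$

For each realization $r$ of all the ranks, $\sigma^x(\cdot,r)$ is a pure profile of the original structure, and $r$ is independent of $t$. So every term of the last sum is nonnegative, and
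$$\Delta\cdot\Pr\{\sigma^x(\cdot,r)\ne s^x\}\le W_x-\Phi_x(\sigma^x)\le\frac2L\,O(k^3)=O(1/k).$$
For large $k$, some realization $r$ therefore has $\sigma^x(\cdot,r)=s^x$ for all $x$ simultaneously. The attainable response type assigned to $(t_i,r_i)$ is then $(s_i^x(t_i))_{x\in\mathcal X}$. $\square$

**Proposition 1.** *Let $P$ be generated by the maximizers of a regular structure. There are finite structures that have a unique equilibrium in every state and whose arrays converge to $P$. These equilibria are strict. In the additive model, the new structures also have $\xi\equiv0$.*

*Proof.* Add one set of ranks. Using Lemmas 2 and 4, fix every type $(t_i,r_i)$ with a low rank to $(s_i^x(t_i))_{x\in\mathcal X}$. The added weight is at most $2CNh/L=2CN/k$.

Fix $x$ and any equilibrium, and let $\sigma$ be its restriction to the ranked types. Types with low ranks play $s_i^x(t_i)$, and a shift does not change their play. All other ranked types have their original beliefs and payoffs, and play best replies. Lemma 3 thus applies, in the ranked structure before fixing, with $\gamma=0$ and $\psi(0)=W_x$:
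$$\sum_{m=0}^{L-1}\big[W_x-\psi(m)\big]\le2N^2BL^2/h^2.\tag{4}$$

Let
$$q(m)=\max_{i,t_i}\Pr\{D_i\ne s_i^x(t_i)\mid t_i,M=m\},\qquad\bar q=\max_mq(m).$$
Given $M=m$, play is a lottery over pure profiles of the original structure, and it differs from $s^x$ with probability at least $q(m)$. Hence $W_x-\psi(m)\ge\Delta q(m)$.

Also $q(0)=0$ and $|q(m+1)-q(m)|\le1/h$. Summing backwards from a point where $q=\bar q$ gives
$$\sum_mq(m)\ge\sum_{j=0}^{\lfloor\bar qh\rfloor}(\bar q-j/h)\ge\bar q^{\,2}h/2.$$
With (4), this yields
$$\bar q^{\,2}\le\frac{4N^2BL^2}{\Delta h^3}=\frac{4N^2B}{\Delta k}.$$

Consider a type $(t_i,r_i)$ whose rank is not low. Its belief about $t_{-i}$ is that of $t_i$. Against $s_{-i}^x$, the action $s_i^x(t_i)$ beats every other action by at least $\Delta$ in conditional expected potential. Given $(t,M,r_i)$, the rivals depart from $s_{-i}^x$ with probability at most $N\bar q$. So $s_i^x(t_i)$ is the unique best reply once $4BN\bar q<\Delta$.

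This inequality holds for large $k$, uniformly over states and equilibria. A finite game has an equilibrium, and we have determined the action of every type in it. The resulting array is within $2CN/k$ of $P$ in total variation. $\square$

### 2.5 Testable implications of multiple equilibria

The unknowns of the linear program are a distribution $\mu$ on $\mathcal R$ and real numbers $A_i(\tau_i,d_i)$ and $\Xi(\tau,d)$, with $\Xi\equiv0$ in the additive model. These numbers stand for the shocks integrated over the events on which the response types are $\tau_i$ and $\tau$. For maps $g_i:\mathcal R_i\to\mathcal D_i$, write $g(\tau)=(g_i(\tau_i))_i$ and
$$F_x(g)=\sum_\tau\Big[\mu(\tau)\theta_x(g(\tau))+\Xi(\tau,g(\tau))\Big]+\sum_i\sum_{\tau_i}\frac{A_i(\tau_i,g_i(\tau_i))}{w_i(x)}.$$
Let $\mathcal P$ be the set of arrays $P$ for which some $(\mu,A,\Xi)$ satisfies
$$P_x(d)=\mu\{\tau:\tau(x)=d\}\quad\text{for all }x,d,\tag{5}$$
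$$F_x(o^x)\ge F_x(g)\quad\text{for all }x,g.\tag{6}$$
These are finitely many linear conditions, so $\mathcal P$ is a polytope.

**Proposition 2.** *Under Assumptions 1 and 2,*
$$\operatorname{ri}\mathcal P\subseteq\mathcal U\subseteq\mathcal P.$$
*Each array in $\operatorname{ri}\mathcal P$ is generated by a finite structure with a unique, strict equilibrium in every state. In the additive model it is also generated, with a unique equilibrium, by a structure in which $\epsilon$ has a bounded joint density and each player observes only her own shock.*

*Proof. Necessity.* Let $P\in\mathcal U$. By Lemma 1 the response types form a regular structure, and by Lemma 4 they are attainable. Let $\mu$ be their distribution, and put
$$A_i(\tau_i,d_i)=E[\epsilon_i(d_i)1\{\tau_i\}],\qquad\Xi(\tau,d)=E[\xi(d)1\{\tau\}].$$
Then $F_x(g)$ is the expected potential of $g$, so (5) and (6) hold.

*Sufficiency.* Take the structure with type sets $\mathcal R_i$, a uniform prior and zero shocks, and fix each type $\tau_i$ to itself. By Lemma 2 the equilibrium is unique in every state. Lemma 1 then gives a solution of (6) in which $\mu$ has full support and all inequalities with $g\ne o^x$ are strict.

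Given $P\in\mathcal P$, mix a solution for $P$ with this strict solution, placing a small weight on the latter. The mixture has full support and strict inequalities. It defines a regular structure, with shocks $a_i=A_i/\mu(\tau_i)$ and $\xi=\Xi/\mu(\tau)$, whose maximizers generate an array close to $P$.

Let $\mathcal U_f\subseteq\mathcal U$ consist of the arrays generated by finite structures with unique, strict equilibria. By Proposition 1, $\mathcal U_f$ is dense in $\mathcal P$. It is also convex, because two structures can be mixed by a public lottery. A convex set contains the relative interior of its closure (Rockafellar, 1970, Theorem 6.3), so $\operatorname{ri}\mathcal P\subseteq\mathcal U_f$.

*Private values.* Take such a finite structure in the additive model. Given $t$, draw the $\epsilon_i$ independently and uniformly from small boxes near $a_i(t_i,\cdot)$, with disjoint boxes for different $t_i$. Then $\epsilon_i$ reveals $t_i$ and nothing more about the rivals.

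An equilibrium of the new game, averaged over each box, is an approximate equilibrium of the finite game. As the boxes shrink to the points $a_i(t_i,\cdot)$, compactness implies that all such averages converge to the unique equilibrium. That equilibrium is strict, so for small boxes every best reply coincides with it. $\square$

Equilibrium play with arbitrary selection satisfies the same program, provided all response types are admitted and $g$ differs from $o^x$ for only one player. The joint deviations in (6) are the main restriction that uniqueness adds.

Proposition 2 yields a test. Suppose the sample contains $S_x$ independent games in state $x$, with choice frequencies $\hat P_x$. Reject uniqueness if no $P\in\mathcal P$ satisfies
$$|\hat P_x(d)-P_x(d)|\le\sqrt{\frac{\log(2n\,\#\mathcal D/\alpha)}{2S_x}}\quad\text{for all }x,d.$$
By Hoeffding's inequality this test has level $\alpha$ in finite samples, and it is consistent against every array outside $\mathcal P$. Conversely, the rejection probability of any test is continuous in $P$, and $\mathcal U$ is dense in $\mathcal P$. So no level-$\alpha$ test has power above $\alpha$ against an array in $\mathcal P$. If the payoffs are only known to lie in some family, both statements hold with $\mathcal P$ replaced by the closure of the union of the corresponding polytopes.

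### 2.6 Relation to literature

Liu, Vuong and Xu (2017) derive restrictions implied by a single monotone equilibrium with correlated scalar types, and note that violations indicate multiplicity. Their restrictions, like the tests cited in the introduction, depend on a particular form of information.

Magnolfi and Roncoroni (2023) estimate games under weak assumptions on information and arbitrary selection, building on Bergemann and Morris (2016). Bergemann, Brooks and Morris (2022) hold an unknown information structure fixed across games, and the unilateral version of (6) is in their spirit. These papers do not characterize uniqueness.

Selecting an equilibrium through rare types and noisy ranks goes back to Rubinstein (1989) and Carlsson and van Damme (1993). Frankel, Morris and Pauzner (2003) select potential maximizers in supermodular games, and Morris, Oyama and Takahashi (2024) characterize unique implementation in binary supermodular games. Without complementarities, Ui (2001) shows that, under canonical perturbations, *some* equilibrium stays near a unique potential maximizer. Proposition 1 controls *all* equilibria, and it does so for several games with one type structure.

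Comparing a profile with its translate, as in Lemma 3, is a device used by Frankel, Morris and Pauzner (2003). It also appears in work on travelling waves (Muratov, 2004) and coding theory (Yedla et al., 2014).

## 3 Closed-Form Restrictions and Extensions

### 3.1 Cyclical monotonicity

An array is *cyclically monotone* if
$$\sum_{l=1}^{J}\theta_{x_l}\cdot\big(P_{x_l}-P_{x_{l+1}}\big)\ge0\quad\text{for every cycle }x_1,\dots,x_J,\ x_{J+1}=x_1.\tag{7}$$
This holds if and only if there is a convex function $V$ with $P_x\in\partial V(\theta_x)$ for all $x$ (Rockafellar, 1970, Theorem 24.8). Taking $c_y=V(\theta_y)-\theta_y\cdot P_y$, we see that (7) is equivalent to the existence of numbers $c_x$ with
$$\theta_x\cdot P_x+c_x\ge\theta_x\cdot P_y+c_y\quad\text{for all }x,y.\tag{8}$$

**Assumption 3.** *The weights $w_i$ do not depend on $x$, and $\theta_x-\theta_y$ is not constant for $x\ne y$.*

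The second part is a normalization. States whose potentials differ by a constant define the same game, and they can be merged.

**Proposition 3.** *Under Assumptions 1–3, every array in $\mathcal P$ is cyclically monotone. In the general model, $\mathcal P$ is exactly the set of cyclically monotone arrays.*

*Proof.* With constant weights, $F_x(o^y)=\theta_x\cdot P_y+c_y$, where $c_y$ does not depend on $x$. So (6) implies (8).

For the converse, the logit array $Q_x\propto\exp\theta_x$ satisfies (8) strictly for $x\ne y$, with $c_x$ equal to the entropy of $Q_x$. Since $\mathcal P$ is closed, we may mix $P$ with $Q$ and assume that $P$ has full support and satisfies (8) strictly. By Propositions 1 and 2, it suffices to find a regular structure whose maximizers generate $P$.

Let the types be all response types. Take the prior $\mu(\tau)=\prod_xP_x(\tau(x))>0$ and $a_i=0$. Let $\pi_i^y$ be the response type that plays $1$ in state $y$ and $0$ elsewhere. For a pure profile $g$, put $\kappa_i^y=1\{g_i(\pi_i^y)=1\}$. Let $j(1)=2$ and $j(i)=1$ for $i>1$, and define
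$$H(g)=\Big(\sum_y\kappa_1^y-1\Big)\Big(\sum_y\kappa_2^y-1\Big)+n\sum_y1\{\kappa_1^y\ne\kappa_2^y\}+\sum_{i,\tau_i,y}\kappa_{j(i)}^y\,1\{g_i(\tau_i)\ne\tau_i(y)\}.$$

If $\kappa_1\ne\kappa_2$, then $H\ge-(n-1)+n=1$. If $\kappa_1=\kappa_2$, the first term is a square, and it vanishes only when $\kappa_1^y=1$ for exactly one $y$. In that case the last term vanishes only when $g=o^y$. Hence $H(o^y)=0$ for every $y$, and $H\ge1$ at all other pure profiles.

Consider $\sum_yc_y\kappa_1^y-\Lambda H(g)$. After expansion, each of its terms involves the action of at most one type of each player. Each term is therefore a function of $g(\tau)$ for a single profile $\tau$. Because $\mu$ has full support, there is a function $\xi$ with
$$\sum_\tau\mu(\tau)\,\xi(\tau,g(\tau))=\sum_yc_y\kappa_1^y-\Lambda H(g)\quad\text{for all }g.$$
For large $\Lambda$, only the profiles $o^y$ can maximize $\Phi_x$. Since $\Phi_x(o^y)=\theta_x\cdot P_y+c_y$, the unique maximizer is $o^x$. $\square$

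It matters that $\xi$ is common to the players. If each player has her own unrestricted $\xi_i(d)$, then uniqueness has no testable implication at all.

To see this, note that the proof above and Lemma 4 make every response type attainable in the general model. Take any $P$ with full support and the product prior above. For each type $\tau_i$ and state $y$, add a profile of small weight in which $\tau_i$ faces new types. Use Lemma 2 to fix one rival $j$ to $\pi_j^y$ and the others to constants. On that profile, pay player $i$ alone a large reward for choosing $\tau_i(y)$ when $j$ chooses $1$. In state $x$ only the reward for $y=x$ is available, so $\tau_i(x)$ is her unique best reply. The equilibrium is unique, and its array is as close to $P$ as we wish.

### 3.2 Detecting multiple equilibria

We next show that (7) has power against common selection rules. Consider binary actions in the additive model. Let player $i$'s gain from action $1$ be $v_i(d_{-i})+z_i+\epsilon_i$, where $z$ ranges over $\mathbb R^N$. Maintain Assumptions 1 and 2, with payoffs scaled so that $w_i=1$.

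Fix any type structure. Let $p^*(z)$ be the vector of probabilities of action $1$ under a maximizer of $\Phi_z$. Let $p(z)$ be the same vector under the mixture of equilibria that is actually played.

**Proposition 4.** *Suppose that for each $i$, either $p_i\ge p_i^*$ everywhere or $p_i\le p_i^*$ everywhere. Then either $p=p^*$ almost everywhere, or (7) fails on some finite cycle.*

*Proof.* Relabel actions so that $p\ge p^*$. Here (7) is cyclical monotonicity of the map $z\mapsto p(z)$. If it holds, $p$ is a subgradient of a finite convex function $V$. Likewise $p^*$ is a subgradient of $V^*(z)=\max\Phi_z$. Then $V-V^*$ is nondecreasing in each coordinate.

Join $(-K,\dots,-K)$ to $(K,\dots,K)$ by $N$ edges of the cube $[-K,K]^N$, and let $c$ bound all the $|v_j|$. On the edge along which $z_i$ varies, each rival $j$ has a fixed dominant action unless $|E[\epsilon_j\mid T_j]|\ge K-c$. Let $\rho(T_i)$ be the probability that player $i$ assigns to this exception occurring for some rival.

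In every equilibrium on that edge, her expected gain is within $2c\rho(T_i)$ of $z_i+E[\epsilon_i\mid T_i]$ plus a fixed constant. So all equilibria prescribe the same action at $T_i$, except for $z_i$ in an interval of length $4c\rho(T_i)$. Therefore $\int|p_i-p_i^*|\,dz_i\le4c\,E\rho(T_i)$ along the edge, and this tends to $0$ as $K\to\infty$.

The increase of $V-V^*$ between the two corners thus tends to zero. Being monotone, $V-V^*$ is constant, and $p=p^*$ wherever $V^*$ is differentiable. $\square$

The sign condition holds when players with complementarities always reach the largest equilibrium. It also holds when a two-firm entry game is always resolved in favor of the same firm, as in Jia (2008).

### 3.3 Extension: adjacent games with dependent types

Suppose that games come in clusters of size $G$, such as neighboring markets or repeated plays by myopic players. Condition on their states $(x_1,\dots,x_G)$. Assume only that the $G$ games then have the same marginal type structure, and that players observe no signals from the other games. This structure may depend on the states, and the dependence across games is arbitrary. Cluster fixed effects are thus allowed. Define $\mathcal P$ with the $G$ games in the role of the states.

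**Proposition 5.** *A joint distribution of the $G$ action profiles is a limit of distributions generated under uniqueness if and only if its $G$ marginals form an array in $\mathcal P$.*

*Proof.* Necessity follows from Proposition 2. Conversely, let $Q$ have marginals $P\in\mathcal P$, and take $P'\in\mathcal U_f$ close to $P$. Changing each coordinate by a maximal coupling gives a joint distribution $Q'$, close to $Q$, with marginals $P'$.

Draw the $G$ action profiles from $Q'$. For each game, draw its types from the finite structure behind $P'$, conditional on the equilibrium producing the drawn profile. Every game then has that same marginal structure, and the actions have distribution $Q'$. $\square$

Covariances between adjacent games therefore carry no evidence of multiplicity once their types may be dependent. Adjacency remains useful for a different reason: it lets us apply (6) and (7) even when unobservables are correlated with the covariates.

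### 3.4 Extension: complementarities without a potential

Now drop Assumptions 1 and 2(ii), and consider binary actions in the additive model. Player $i$ gains $v_i(S,x)+\epsilon_i$ from action $1$ when $S$ is the set of rivals who choose $1$. Suppose that $v_i$ is nondecreasing in $S$. Definition 1 and Lemma 2 did not use the potential, so they still apply.

Let $\prec$ be an ordering of the players. Define $S_i(\tau,\prec,x)$ as the set of rivals who choose $1$ in the following scenario. Each $j\prec i$ with $\tau_j(x)=\tau_i(x)$ takes that action, and every other rival takes the opposite action.

Let $\mathcal P'$ be the polytope of arrays for which there exist a distribution $\mu$ on $\mathcal R$ satisfying (5), numbers $A_i(\tau_i)$, and distributions $\nu_x(\tau,\prec)$ with marginal $\mu$, such that
$$\big(2\tau_i(x)-1\big)\Big[\sum_{\tau_{-i},\prec}\nu_x(\tau,\prec)\,v_i\big(S_i(\tau,\prec,x),x\big)+A_i(\tau_i)\Big]\ge0\quad\text{for all }i,\tau_i,x.\tag{9}$$

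**Proposition 6.** *In this model, $\operatorname{ri}\mathcal P'\subseteq\mathcal U\subseteq\mathcal P'$.*

*Proof. Necessity.* Start with everyone choosing $0$, and let the players take turns moving to their smallest best replies. Strategies increase, and by dominated convergence their limit is an equilibrium. The same holds for the decreasing process that starts from $1$ and uses largest best replies. Under uniqueness the two limits coincide.

Run the increasing process in all states at once. A smallest best reply becomes the unique best reply when the shock is lowered slightly. By induction, each signal has an attainable response type at each step. This response type is eventually constant, so the equilibrium response types are attainable.

In state $x$, order the players who choose $1$ by the times at which they switch in the increasing process. After them, order the remaining players by their switching times in the decreasing process. When player $i$ switches, the set of rivals choosing $1$ is exactly $S_i$, and she strictly prefers to switch. Integrating over the signals with response type $\tau_i$ gives (9), with $A_i(\tau_i)=E[\epsilon_i1\{\tau_i\}]$. The inequality is strict if $\tau_i$ has positive probability.

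*Sufficiency.* Fix every attainable response type to itself, as in the proof of Proposition 2. The necessity argument then gives a strict solution of (9) in which $\mu$ has full support. By mixing, it suffices to approximate the arrays of such solutions.

Draw $\tau$ from $\mu$. Independently for each $x$, draw $\prec_x$ from $\nu_x(\cdot\mid\tau)$ and draw $M^x$ uniformly from $\{1,\dots,L\}$. Let $r_i^x$ be $M^x$ plus the position of $i$ in $\prec_x$. Player $i$ observes $\tau_i$ and her ranks, and her shock is $A_i(\tau_i)/\mu(\tau_i)$.

Fix to $\tau_i$ every type that has a rank outside $\{N+1,\dots,L+1\}$. This adds weight $O(1/L)$. A rank inside that range has probability $1/L$ whatever the player's position. So every remaining type holds the belief $\nu_x(\cdot\mid\tau_i)$ about $(\tau,\prec_x)$.

Take any equilibrium in state $x$ and argue by induction on $r_i^x$. A player's predecessors have smaller ranks, so they play $\tau_j(x)$. By monotonicity of $v_i$ and strictness of (9), her unique best reply is $\tau_i(x)$. The equilibrium is therefore unique. Letting $L\to\infty$ shows that $\mathcal U$ is dense in $\mathcal P'$, and convexity completes the proof. $\square$

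### 3.5 Related literature

Cyclical monotonicity is a known implication of single-agent choice. Shi, Shum and Song (2018) use it in panels with fixed effects, under a stationarity condition like that of Section 3.3. Fox and Lazzati (2017) link complete-information potential games to demand for bundles by *assuming* that a potential maximizer is played. Here the restriction follows from uniqueness under any information structure, and Proposition 3 shows when it is the only restriction.

For a single state, (9) corresponds to the sequential obedience conditions of Morris, Oyama and Takahashi (2024), and the ranks in the proof of Proposition 6 adapt their construction. The additional issue here is that one type structure must serve all states. Attainable response types and Lemma 2 resolve it.

### 3.6 Numerical example

Two firms with complete information gain $z_i+\epsilon_i-D_j$ from entry. The shocks are independent and standard normal, with density $\phi$. When either firm alone could enter, firm 1 does so with probability $\lambda$, and firm 2 does so otherwise. With $b(z)=\Pr(0<z+\epsilon_i<1)$,
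$$\frac{\partial p_1}{\partial z_2}=-b(z_1)\big[(1-\lambda)\phi(z_2)+\lambda\phi(1-z_2)\big].$$
The formula for $\partial p_2/\partial z_1$ exchanges $z_1$ with $z_2$ and $\lambda$ with $1-\lambda$. By (1), uniqueness requires the ratio of these derivatives to be constant in $z$, whatever the nonzero slopes and same-signed interaction effects.

**Table 1.** The ratio $(\partial p_1/\partial z_2)/(\partial p_2/\partial z_1)$

| $\lambda$ | $z=(0.5,0.5)$ | $z=(0,0)$ | $z=(0.5,-1)$ |
|---|---|---|---|
| 0.50 | 1.00 | 1.00 | 1.18 |
| 0.75 | 1.00 | 0.78 | 0.81 |
| 1.00 | 1.00 | 0.61 | 0.43 |

The ratio is nonconstant for every $\lambda\in[0,1]$, because $[(1-\lambda)\phi(z_2)+\lambda\phi(1-z_2)]/b(z_2)$ is unbounded. Multiplicity is thus detected without knowledge of the coefficients, the distribution of shocks or the firms' information. This includes the case $\lambda=1$, in which selection is not random.

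## 4 Concluding Remarks

Multiple equilibria can be distinguished from arbitrarily correlated unobservables. The evidence lies in how choices respond to exogenous changes in payoffs. For potential games and for binary games with complementarities, the linear conditions above contain all of that evidence.

Our sharpness results concern static games with finitely many covariate values, although the necessary conditions apply to every finite subset of a larger support. The type structures that we construct need not satisfy single crossing in a scalar type, so a researcher who maintains that assumption may obtain further restrictions. We leave open the corresponding characterization for Markov perfect equilibria of dynamic games.
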